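# Reciprocity in Sparse Multi-class Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for sparse discriminant directions deteriorate as the classes move apart, because the error of the sample covariance is multiplied by the Mahalanobis separation $\Delta$. Xia (2014) found the same effect in an oracle that knows the support of every Bayes direction, and proposed its error as a benchmark. We determine how far this benchmark can be improved. Suppose that each direction uses $s\ge2$ features and that each feature is used by at most $s$ directions. For almost all parameters, the class means alone determine the directions up to one common factor, supports included, if and only if the number of classes is $K\ge 2s+2$. From this threshold on, the error up to the common factor is bounded uniformly in $\Delta$, even with one observation per class. Below it, the squared error of every estimator grows linearly in $\Delta$. We also compute the exact information bound. It shows that the oracle can be improved by a factor of order at most $\min\{1+\Delta/K^2,\,sK\}$, and an explicit family attains this factor.

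## 1. Introduction

Suppose that we observe $n\ge1$ independent vectors from each of $K$ Gaussian classes $\mathcal N(\mu_k,\Sigma)$ in $\mathbb R^p$, with unknown means and a common unknown $\Sigma\succ0$. Put $N=nK$ and $m=K-1$. Linear discriminant analysis (LDA) compares the classes through the Bayes directions
$$\beta_k=\Sigma^{-1}\delta_k,\qquad \delta_k=\mu_1-\mu_{k+1},\qquad k=1,\dots,m .$$
Let $T_k$ be the support of $\beta_k$, and let $T=\bigcup_kT_k$, $\Delta_k=\delta_k'\Sigma^{-1}\delta_k$ and $\Delta=\sum_k\Delta_k$.

For two classes, sparse directions were estimated by Cai and Liu (2011), Fan et al. (2012) and Mai et al. (2012). Kolar and Liu (2015) studied optimal feature selection. Cai and Zhang (2019) obtained minimax rates, which grow with the separation, and treated several classes one direction at a time. Group penalties for several classes were analysed by Xia (2014), Mai et al. (2019) and Gaynanova and Kolar (2015). The last of these papers recovers $T$ from on the order of $m|T|\log p$ observations.

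Xia (2014) keeps track of the individual supports $T_k$. For unit variances and correlations at most $1/(128|T|)$, he recovers them when the nonzero coefficients exceed a multiple of $\sqrt{(\Delta\vee K)\log(p\vee N)/N}$. The multiple depends on the class proportions. His benchmark is the oracle $\bar\beta_k^{T_k}=S_{T_kT_k}^{-1}\hat\delta_k^{T_k}$, where $S$ is the pooled sample covariance and $\hat\delta_k$ is the difference of sample means. If $|T_k|=s$ and $\Sigma$ is well conditioned, the total squared error of this oracle is of order
$$\frac{sm}{n}+\frac{s\Delta}{N}.\tag{1}$$
The first term comes from the means and the second from the covariance. We ask how much of the second term is necessary.

Our starting point is that the symmetry of $\Sigma$ forces the *reciprocity relations*
$$\delta_l'\beta_k=\delta_k'\beta_l,\qquad 1\le k<l\le m.\tag{2}$$
These are $\binom m2$ linear equations in $sm$ coefficients, and they do not involve $\Sigma$. They have no counterpart for two classes, and the oracle does not impose them.

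We need some notation. Throughout, $2\le s\le p$ and $m\le p$. Write
$$B=[\beta_1,\dots,\beta_m],\quad M=\Sigma B,\quad G=B'\Sigma B,\quad \hat M=[\hat\delta_1,\dots,\hat\delta_m],\quad \Xi=\hat M-M .$$
Each column of $\Xi$ has law $\mathcal N(0,2\Sigma/n)$, and $\Xi$ is independent of $S$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_\infty$. The set of positive definite $p\times p$ matrices is $\mathcal S$.

A *pattern* is a set $P\subseteq[p]\times[m]$, and $V_P$ is the space of matrices supported in $P$. An *$s$-pattern* has at most $s$ positions in each row and each column. It is *full* if each column has exactly $s$. Let $\mathcal A_s$ be the union of $V_P$ over all $s$-patterns.

Let $\sin(H,B)$ be the sine of the angle between the lines through $H$ and $B$, with $\sin(0,B)=1$. Multiplying $B$ by a positive constant changes neither the supports nor the Bayes rule for equal priors, and the sign is fixed by $\langle M,B\rangle>0$. Besides the Frobenius loss we therefore use
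$$\ell(H,B)=\min_{c\in\mathbb R}\|cH-B\|_F=\|B\|_F\sin(H,B).$$

Put $L_X(H)=X'H-H'X$, so that (2) reads $L_M(B)=0$. We study the estimator
$$\hat U\in\arg\min\big\{\|L_{\hat M}(H)\|_F:\ H\in\mathcal A,\ \|H\|_F=1\big\}.\tag{3}$$
Here $\mathcal A=\mathcal A_s$ if the supports are unknown, and $\mathcal A=V_P$ if a full $s$-pattern $P$ is given. The sample covariance is needed only to restore the scale:
$$\hat B=\frac{\langle\hat M,\hat U\rangle}{\langle S\hat U,\hat U\rangle}\,\hat U.\tag{4}$$

Gains from coupling equations with different supports go back to Zellner (1962). Abramovich and Pensky (2019) showed that many classes can help to select features whose means differ; see also Moryoussef and Kipnis (2026). The benefit here is of another kind: the means replace the covariance estimate. The factorisation $M=\Sigma B$ also resembles dictionary learning (Spielman et al., 2012; Hillar and Sommer, 2015). For an unrestricted invertible dictionary, however, linearly independent data vectors reveal nothing about their coefficients except linear independence. Our results rest on symmetry.

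The proofs use dimension counting, as in phase retrieval (Balan et al., 2006), and the minimum-norm base of Fujishige (1980). For generic $X$, the dependencies described by $L_X$ belong to the wedge power matroid of Brakensiek et al. (2024). Our $M$ is not generic, because it satisfies (2), and this is the main difficulty at the threshold.

Section 2 states the general results. Section 3 discusses computation, Section 4 gives an explicit example, and Section 5 contains the proofs.

## 2. Theoretic properties

The first lemma shows that, for matrices of rank $m$, symmetry imposes nothing beyond (2). It is the known solvability criterion for symmetric secant equations (Schnabel, 1983).

**Lemma 1.** *Over $\mathbb R$ or $\mathbb C$, if $X$ has rank $m$ and $L_X(H)=0$, then $H=EX$ for some symmetric $E$.*

Counting equations shows that $K\ge2s+2$ is necessary for (2) to determine $B$. It is also sufficient, for every full $s$-pattern and without knowledge of the pattern.

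**Proposition 2.** *Let $P$ be a full $s$-pattern.*

*(a) If $K\ge2s+2$, then for Lebesgue-almost every $(\Sigma,B)\in\mathcal S\times V_P$, the only $H\in\mathcal A_s$ with $L_{\Sigma B}(H)=0$ are the multiples of $B$.*

*(b) If $K\le 2s+1$, the kernel of $L_X$ on $V_P$ has dimension at least $s$ for every $X$.*

Some restriction on the rows is needed. If all supports equal $T$, then $EM$ lies in the kernel for every symmetric $E$ supported on $T\times T$, whatever $K$ is. The supports may still overlap heavily: Proposition 2 covers $2s+1$ directions on only $2s+1$ features.

With a few more classes, genericity of $B$ can be dropped.

**Proposition 3.** *Let $K\ge3s+2$ and let $B$ be any real matrix of rank $m$. For almost every $\Sigma\in\mathcal S$, every $H\in\mathcal A_s$ with $L_{\Sigma B}(H)=0$ is a multiple of $B$.*

Uniqueness yields error bounds through the condition
$$\|L_M(H)\|_F\ge\gamma\sin(H,B)\quad\text{for all }H\in\mathcal A\text{ with }\|H\|_F=1.\tag{5}$$

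**Proposition 4.** *Let $0\neq B\in\mathcal A$ satisfy (5) with $\gamma>0$.*

*(a) We always have $\sin(\hat U,B)\le4\|\Xi\|_F/\gamma$.*

*(b) There are absolute constants $C_0,C$ with the following property. If $\frac12I\preceq\Sigma\preceq2I$, $N-K\ge9$ and $n\gamma^2\ge C_0sm\log p$, then*
$$\mathbb E\,\ell^2(\hat U,B)\le C\frac{m\Delta}{n\gamma^2},\qquad \mathbb E\|\hat B-B\|_F^2\le C\Big(\frac{m\Delta}{n\gamma^2}+\frac{\|G\|}{N}\Big).$$
*These bounds hold for any unit-norm function $\hat U$ of $\hat M$ that solves (3) on the event $\mathcal E=\{|\Xi|_\infty\le\gamma/\sqrt{32sm}\}$.*

To vary the separation, put $\Theta_t=\{(\Sigma,tB):(\Sigma,B)\in\Theta\}$ for $t>0$. If $\Theta$ is a small neighbourhood of $(\Sigma_0,B_0)$ with $B_0\ne0$, then $\Delta\asymp t^2$ on $\Theta_t$. In Theorems 5 and 6 the constants depend on $p$, $K$, $s$, the base point and $\Theta$, and we do not quantify this dependence. They do not depend on $n$ or $t$.

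**Theorem 5.** *Let $P$ be a full $s$-pattern, and take neighbourhoods in $\mathcal S\times V_P$.*

*(a) Let $K\ge2s+2$ and $\mathcal A=\mathcal A_s$. Almost every $(\Sigma_0,B_0)$ has a neighbourhood $\Theta$ and a constant $C$ such that, for all $n\ge1$ and $t>0$,*
$$\sup_{\Theta_t}\mathbb E\,\ell^2(\hat U,B)\le\frac Cn,\qquad \sup_{\Theta_t}\mathbb P(\operatorname{supp}\hat U\ne P)\le\frac{C}{nt^2}.$$

*(b) Let $K\le2s+1$. For every $(\Sigma_0,B_0)$ with $\operatorname{rank}B_0=m$ and every neighbourhood $\Theta$ of it, there is $c>0$ such that, for all $n\ge1$ and $t>0$,*
$$\inf_{\check B}\sup_{\Theta_t}\mathbb E\,\ell^2(\check B,B)\ge\frac{ct^2}{n}.$$
*The infimum is over all estimators, which may use $P$ and the whole sample.*

By Hall's theorem, almost every $B_0\in V_P$ has rank $m$. Thus the term $\Delta/N$ is unavoidable with $2s+1$ classes and disappears with one more. Part (a) allows $n=1$, when $S$ does not exist.

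We next allow coefficients that are arbitrarily small compared with the others.

**Theorem 6.** *Let $B_0\in\mathcal A_s$ have rank $m$, and take neighbourhoods in $\mathcal S\times\mathcal A_s$. Write $b_{\min}$ for the smallest absolute value of a nonzero entry of $B$.*

*(a) Let $K\ge6s+2$ and $\mathcal A=\mathcal A_s$. For almost every $\Sigma_0$ there are a neighbourhood $\Theta$ of $(\Sigma_0,B_0)$ and a constant $C$ with the following property. For all $n\ge1$, all $t,\zeta>0$ and all $(\Sigma,B)\in\Theta_t$ with $b_{\min}\ge C\zeta$,*
$$\mathbb P\Big(\big\{(j,k):\|\hat M\|_F|\hat U_{jk}|>\zeta\big\}=\operatorname{supp}B\Big)\ge1-\frac{C}{n\zeta^2}.$$

*(b) Let $K\le s+1$, and suppose that $B_0\in\mathcal A_{s-1}$ has a zero row. For every $\Sigma_0$ and every neighbourhood $\Theta$ there is $c>0$ with the following property. For all $n$ and $t$, no procedure recovers $\operatorname{supp}B$ with probability at least $3/4$ throughout $\{(\Sigma,B)\in\Theta_t:b_{\min}\ge ct/\sqrt n\}$.*

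So the factor $\sqrt\Delta$ in Xia's selection threshold is necessary when there are few classes. When there are many, it can be removed near almost every covariance matrix.

The last result of this section gives the correct benchmark when the supports are known. Put $\Pi=(I_m-\mathbf 1\mathbf 1'/K)^{1/2}$. Take a singular value decomposition $\Sigma^{1/2}B\Pi=\sum_{i\le m}\sigma_iu_iv_i'$ and complete $(u_i)$ to an orthonormal basis of $\mathbb R^p$. Set $\eta_{ij}=u_i'\Sigma^{1/2}H\Pi v_j$ for $j\le m$, and $\sigma_j=\eta_{ij}=0$ for $j>m$. Define
$$\mathcal I(H)=\sum_{i,j=1}^p\frac{K\eta_{ij}^2+\frac12(\sigma_i\eta_{ij}-\sigma_j\eta_{ji})^2}{K+\sigma_i^2+\sigma_j^2}.\tag{6}$$

**Theorem 7.** *Let $B\ne0$ have an arbitrary support $P$. Regard $\mathcal I$ as a quadratic form on $V_P$ with the Frobenius inner product. For every neighbourhood $\Theta$ of $(\mu_1,\Sigma,B)$ in $\mathbb R^p\times\mathcal S\times V_P$, the minimax risk $R_n$ over $\Theta$ in squared Frobenius loss satisfies*
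$$\liminf_{n\to\infty}nR_n\ \ge\ \operatorname{tr}\mathcal I^{-1}\ \ge\ \max\Big\{\sum_{k}\operatorname{tr}\big(\Sigma_{T_kT_k}^{-1}\big),\ \frac{2\|B\|_F^2}{Km}\Big\}.$$
*The form $\mathcal I$ is the efficient information for $B$. The trace of the asymptotic covariance of the oracle, scaled by $n$, is*
$$\sum_k\Big[\Big(2+\frac{\Delta_k}{K}\Big)\operatorname{tr}\big(\Sigma_{T_kT_k}^{-1}\big)+\frac{\|\beta_k\|^2}{K}\Big].$$

For $i,j\le m$, the differences $\sigma_i\eta_{ij}-\sigma_j\eta_{ji}$ are the entries of $\Pi L_M(H)\Pi$ in the basis $(v_j)$. Reciprocity is therefore part of the Fisher information.

If $|T_k|=s$ and $\frac12I\preceq\Sigma\preceq2I$, Theorem 7 gives a lower bound of order
$$\frac{sm}{n}+\frac{\Delta}{mN}.\tag{7}$$
The ratio of (1) to (7) is of order $\min\{1+\Delta/K^2,\ sK\}$. In particular, the oracle has optimal order when $\Delta\le K^2$, and larger gains are possible only for well separated classes. Section 4 shows that the full ratio is attained.

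## 3. Algorithm to solve (3)

For a fixed pattern $P$, the restriction of $L_{\hat M}$ to $V_P$ is a $\binom m2\times|P|$ matrix. The solution of (3) is a right singular vector for its smallest singular value. No regularisation parameter is needed.

For $\mathcal A=\mathcal A_s$, one repeats this for every $s$-pattern. This search is exponential, and we do not claim an efficient algorithm in the generality of Theorems 5 and 6.

The *screened estimator* avoids the search. It forms a pattern from the $s$ largest entries in absolute value of each $\hat\delta_k$, solves (3) on that pattern, and applies (4). It runs in polynomial time.

## 4. An explicit example

Let $m\ge8s$ and $t,\rho>0$. We consider parameters of the following form.

- There are $|T|=m$ informative features. In a suitable order, their rows of $B$ form the matrix $t(I+R)$, and the support $P$ of $B$ is a full $s$-pattern.
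- The matrix $R$ satisfies $R_{jk}R_{kj}=0$ for all $j,k$. Its nonzero entries have absolute values in $[1/(128s),1/(64s)]$.
- The matrix $\Sigma$ has unit diagonal and eigenvalues in $[\frac12,2]$, and $\|\Sigma_{TT}-I\|\le1/64$.
- We have $|\Sigma_{ij}|\le2\rho$ for all $i\ne j$, and $|\Sigma_{ij}|\ge\rho$ for distinct $i,j\in T$.

The cyclic supports $T_k=\{k,\dots,k+s-1\}$ modulo $m$ are one admissible choice.

**Theorem 8.** *There is an absolute constant $C$ such that the following hold for $n\ge2$ and all these parameters.*

*(a) If $\rho=1/(256m)$ and $n\Delta\ge Csm^3\log p$, the screened estimator satisfies*
$$\mathbb E\,\ell^2(\hat U,B)\le\frac{Cm^3}{n},\qquad \mathbb E\|\hat B-B\|_F^2\le C\Big(\frac{m^3}{n}+\frac{\Delta}{mN}\Big).$$

*(b) If $\rho=1/(128\sqrt m)$, $m=8s$ and $n\Delta\ge Cm^3\log p$, the estimator with $\mathcal A=V_P$ satisfies*
$$\mathbb E\,\ell^2(\hat U,B)\le\frac{Csm}{n},\qquad \mathbb E\|\hat B-B\|_F^2\le C\Big(\frac{sm}{n}+\frac{\Delta}{mN}\Big).$$

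Both families are nonempty. Let $\Sigma$ agree with the identity outside $T\times T$. For (a), take all correlations within $T$ equal to $\rho$. For (b), let $m$ be a power of two, and let $\Sigma_{TT}-I$ be $\rho$ times a Sylvester–Hadamard matrix with its diagonal removed. Its norm is at most $\rho(\sqrt m+1)\le1/64$.

Part (b) matches (7) for every $\Delta$, once $n$ is large. Part (a) satisfies Xia's incoherence condition and matches (7) when $\Delta\ge m^5$. There, a polynomial-time estimator that does not know the supports improves on the support oracle by the optimal factor $sK$.

This does not contradict Xia's calculation of the oracle's error. Nor does it affect his optimality remark, which concerns features lying in every support. It shows that the oracle's error is not a lower bound when the supports differ.

## 5. Proofs

We first prove two lemmas on dimension. Sets are constructible over $\mathbb C$ or semialgebraic over $\mathbb R$, and transposes are never conjugated. We use two standard facts (Harris, 1992; Bochnak et al., 1998). Rational maps do not increase dimension. If all nonempty fibres of a projection have dimension at most (at least) $d$, the dimension of the source is at most (at least) $d$ plus that of the image.

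**Lemma 9.** *Let $\mathcal X$ be an affine space, and let $\mathcal H$ be a set of nonzero matrices closed under multiplication by nonzero scalars. Let $\Phi(X,H)$ be affine in $X$ and linear in $H$. Suppose that $\{X:\Phi(X,H)=0\}$ has codimension at least $c$ for each $H\in\mathcal H$. Then the union of these sets has codimension at least $c-\dim\mathcal H+1$.*

**Proof.** The solution pairs $(X,H)$ form a set of dimension at most $\dim\mathcal H+\dim\mathcal X-c$. Every nonempty fibre over $X$ contains a punctured line. ∎

**Lemma 10.** *Let $Q\subseteq[p]\times[q]$ have at most $s_k$ positions in column $k$ and at most $s$ in each row. Let $A$ be a fixed matrix. The matrices of rank $r$ in $A+V_Q$ form a set of dimension at most*
$$\max\Big\{\sum_ks_kx_k+s\sum_kx_k(1-x_k):\ x\in[0,1]^q,\ \sum_kx_k=r\Big\}.$$
*If all $s_k\le s$, this is at most $sr+sr(q-r)/q$.*

**Proof.** Fix such a matrix $H$. Let $x$ be the point of least Euclidean norm in the convex hull of the indicator vectors of its column bases. Write $x=\mathbb E\mathbf 1_I$ for a random basis $I$.

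Every basis $I'$ satisfies $\langle x,\mathbf 1_{I'}\rangle\ge\|x\|^2$, and equality holds on average for $I$. Hence $I$ almost surely has minimum $x$-weight among all bases. A column $k\notin I$ is then a combination of columns $l\in I$ with $x_l\le x_k$, since otherwise an exchange would lower the weight. So for each level set $F_a=\{k:x_k\le a\}$, the set $I\cap F_a$ is a basis of the columns in $F_a$. Taking expectations, their rank is $\sum_{k\in F_a}x_k$.

Choose nested sets of rows $J_a$, each a row basis of $H_{:,F_a}$. This is possible because independent rows stay independent when columns are added. For $k\notin I$ and $a=x_k$,
$$H_{:,k}=H_{:,I\cap F_a}\,\big(H_{J_a,I\cap F_a}\big)^{-1}H_{J_a,k}.$$
Thus $H$ is a rational function of its entries in the columns $I$ and at the positions $(j,k)$ with $k\notin I$ and $j\in J_{x_k}$. Only positions in $Q$ are free. Their expected number is at most
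$$\sum_ks_kx_k+\sum_k(1-x_k)\,\#\{j\in J_{x_k}:(j,k)\in Q\}.$$

A row that first enters the sets $J_a$ at level $a$ is counted in at most $s$ columns, each with weight at most $1-a$. The number of such rows is $\sum_{k:x_k=a}x_k$. The second sum is therefore at most $s\sum_kx_k(1-x_k)$.

Some realisation of $I$ has no more free positions than the mean. There are finitely many choices of $I$ and of the chains $(F_a)$ and $(J_a)$, so the first claim follows. The second follows from $\sum_kx_k^2\ge r^2/q$. ∎

**Proof of Lemma 1.** Choose $Z$ with $ZX=I_m$ and put $E=HZ+Z'H'-Z'H'XZ$. Then $EX=H$, and $E$ is symmetric because $H'X$ is. ∎

**Proof of Proposition 2.** For (b), the kernel has dimension at least $sm-\binom m2=m(2s+1-m)/2$. This is at least $s$ for $1\le m\le2s$.

For (a), it suffices to treat $m=2s+1$. For larger $m$, apply that case to every set of $2s+1$ columns. The proportionality constants of overlapping sets agree, because the columns of $B$ are almost surely nonzero.

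Let $m=2s+1$ and work over $\mathbb C$. Write $x^j,h^j\in\mathbb C^m$ for the rows of $X$ and $H$, so that $L_X(H)=\sum_jx^j\wedge h^j$. If $H$ has row space $W$ of dimension $r$, the map $X\mapsto L_X(H)$ has image $\mathbb C^m\wedge W$. The dimension of this image is
$$c_r=\binom m2-\binom{m-r}2=sr+\frac{r(m-r)}2 .$$
Since $s/m<1/2$, Lemma 10 gives, for every $s$-pattern $Q$ and every $A$,
$$\dim\{H\in A+V_Q:\operatorname{rank}H=r\}\le c_r-1,\qquad 0<r<m.\tag{8}$$
Also $\dim V_Q\le sm=c_m$.

*Step 1: the true pattern.* Since $\dim V_P=\binom m2$, the restriction of $L_X$ to $V_P$ is a square matrix. Let $\mathcal D\subseteq\mathbb C^{p\times m}$ be the zero set of its determinant. Then $\mathcal D=\bigcup_{r=1}^m\mathcal D_r$, where $X\in\mathcal D_r$ if the kernel contains a matrix of rank $r$.

By Lemma 9 and (8), $\mathcal D_r$ has codimension at least two for $r<m$, and $\mathcal D_m$ has codimension at least one. So the determinant is not identically zero. It vanishes at $X=0$, so $\mathcal D$ is a hypersurface and all its components have codimension one. It follows that
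$$\mathcal D_m\text{ is Zariski dense in }\mathcal D.\tag{9}$$

Consider the pairs $(X,H)$ with $H\in V_P$ of rank $m$ and $L_X(H)=0$. They form a set of dimension at most $sm+pm-c_m=pm$. The fibre over $X\in\mathcal D_m$ is a nonempty open subset of the kernel. Since $\dim\mathcal D_m=pm-1$, some $X\in\mathcal D_m$ has a one-dimensional kernel on $V_P$.

*Step 2: any other pattern.* Let $Q\ne P$ be an $s$-pattern. Since $P$ is full, there is $(j_0,k_0)\in P\setminus Q$. Put $e=e_{k_0}$ and $\mathcal X=\{X:x^{j_0}=e\}$. On $\mathcal X$ we have $L_X(e_{j_0}e')=0$, so $\mathcal X\subseteq\mathcal D$. We claim that $L_X$ is injective on $V_Q$ for some $X\in\mathcal X$.

For $0\ne H\in V_Q$, put $h=h^{j_0}$. Let $W$ now be the span of the other rows, and let $r=\dim W$. On $\mathcal X$, the equation $L_X(H)=0$ reads
$$\sum_{j\ne j_0}x^j\wedge h^j=-\,e\wedge h.$$
It is solvable exactly when $e$ and $h$ are dependent in $\mathbb C^m/W$, and its solutions then have codimension $c_r$ in $\mathcal X$. The case $r=0$ cannot occur, since $h\in\mathbb Ce$ and $H_{j_0k_0}=0$ would give $H=0$.

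By Lemma 9, it suffices to show that for each $r\ge1$ the solvable $H$ form a set of dimension at most $c_r$. This is clear for $r=m$. For $r<m$ there are two cases.

If $e\notin W$, then $h\in W+\mathbb Ce$. Hence $H+ze_{j_0}e'$ has rank $r$ for some $z\in\mathbb C$. By (8), these $H$ form a set of dimension at most $(c_r-1)+1$.

If $e\in W$, deleting row $j_0$ and column $k_0$ leaves a matrix of rank $r-1$ with $2s$ columns. Let $I_0=\{k:(j_0,k)\in Q\}$. At most $s+|I_0|$ free entries were deleted, and each column in $I_0$ retains at most $s-1$. Lemma 10 bounds the dimension by the maximum of
$$sr+\sum_{k\in I_0}(1-x_k)+s\sum_kx_k(1-x_k)$$
over $x\in[0,1]^{2s}$ with sum $r-1$. Write $x_k=(r-1)/(2s)+y_k$, so that $\sum_ky_k=0$. Since $|I_0|\le s$, the expression is at most
$$sr+\frac{m-r}{2}+\sqrt s\,\|y\|+\frac{(r-1)(m-r)}2-s\|y\|^2\le c_r+\frac14 .$$
Dimensions are integers, so the claim holds. Injectivity is a Zariski open condition. By (9), it therefore holds at some $X\in\mathcal D_m$ as well.

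*Step 3: real parameters.* Apply Lemma 1 with the roles of the two matrices exchanged. It shows that every $X\in\mathcal D_m$ equals $\Sigma B$ for a complex symmetric $\Sigma$ and some $B\in V_P$.

By Step 1, some minor of order $sm-1$ of $L_{\Sigma B}|_{V_P}$ is a nonzero polynomial in $(\Sigma,B)$. By Step 2, so is some minor of order $|Q|$ of $L_{\Sigma B}|_{V_Q}$, for each $Q\ne P$. These finitely many polynomials are all nonzero at almost every real point. At such a point the kernel is $\mathbb RB$ on $V_P$ and zero on every other $V_Q$. ∎

**Proof of Proposition 3.** Fix an $s$-pattern $Q$. Consider $H\in V_Q\setminus\mathbb RB$ for which the linear system $B'\Sigma H=H'\Sigma B$ in $\Sigma$ has a solution $\Sigma_1\succ0$. For real $\lambda$ put
$$\mathcal K_\lambda=\ker(H-\lambda B),\qquad w_\lambda=\dim\mathcal K_\lambda,\qquad w=\max_\lambda w_\lambda,\qquad r=m-w\ge1.$$

We bound the rank $c$ of this system. Its linear dependencies are the skew-symmetric matrices $A$ with $BAH'=HAB'$. Multiplying $B$ and $H$ on the right by the same invertible matrix changes neither $c$ nor any $w_\lambda$. For this calculation we may therefore assume that $B'\Sigma_1B=I$ and $B'\Sigma_1H=\Lambda=\operatorname{diag}(\lambda_i)$.

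Then $\mathcal K_\lambda\subseteq\ker(\Lambda-\lambda I)$, so $\sum_\lambda w_\lambda\le m$. Multiplying $BAH'=HAB'$ on the right by $\Sigma_1B$ gives $BA\Lambda=HA$. Hence column $i$ of $A$ lies in $\mathcal K_{\lambda_i}$. So $A$ is block diagonal along the eigenspaces of $\Lambda$, and its block for $\lambda$ is skew-symmetric with range in $\mathcal K_\lambda$. Therefore
$$c\ge\binom m2-\sum_\lambda\binom{w_\lambda}2 .$$

If $w=0$, then $c=\binom m2\ge\dim V_Q$. If $w\ge1$, the last sum is at most $m(w-1)/2$ and at most $\binom w2+\binom r2$. Since $m>3s$,
$$c\ge r\max\{m/2,w\}\ge\frac{r(m+w)}3>sr\Big(1+\frac wm\Big).$$
Apply Lemma 10 to $-\lambda B+V_Q$ and let $\lambda$ vary. The matrices $H$ with this value of $w$ form a set of dimension at most $1+sr(1+w/m)$.

In both cases Lemma 9 shows that the exceptional $\Sigma$ have positive codimension. A finite union over $Q$ and $w$ completes the proof. ∎

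**Proof of Proposition 4.** Put $U=B/\|B\|_F$. Choose the sign of $\hat U$ so that $\hat U=U\cos\theta+W$, with $W\perp U$ and $\theta\in[0,\pi/2]$. The sign affects neither $\ell$ nor $\hat B$. By (5), the minimality of $\hat U$ and $L_M(U)=0$,
$$\gamma\sin\theta\le\|L_{\hat M}(\hat U)\|_F+\|L_\Xi(\hat U)\|_F\le\|L_\Xi(U)\|_F+\|L_\Xi(\hat U)\|_F.\tag{10}$$
This proves (a).

For (b), note that $W$ has at most $2s$ nonzero entries in each column. On $\mathcal E$, both $\|\Xi'W\|_F$ and $|\langle\Xi,W\rangle|$ are therefore at most
$$\sqrt{2sm}\,|\Xi|_\infty\sin\theta\le\tfrac14\gamma\sin\theta .$$
The right side of (10) is then at most $4\|\Xi'U\|_F+\frac12\gamma\sin\theta$. Hence, on $\mathcal E$,
$$\gamma\sin\theta\le8\|\Xi'U\|_F,\qquad |\langle\Xi,\hat U\rangle|\le|\langle\Xi,U\rangle|+2\|\Xi'U\|_F.$$
Both $\mathbb E\|\Xi'U\|_F^2$ and $\mathbb E\langle\Xi,U\rangle^2$ are at most $4m/n$.

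Put $y=n\gamma^2/(256sm)$. For large $C_0$, the Gaussian tail bound gives
$$\mathbb P(\mathcal E^c)\le2pm\,e^{-y}\le p^{-2}e^{-y/2}\le\min\{p^{-2},1/(sy)\}.$$
On $\mathcal E^c$ we use $\sin\theta\le1$ and $|\langle\Xi,\hat U\rangle|\le\|\Xi\|_F$, with $\mathbb E\|\Xi\|_F^4\le C(pm/n)^2$ and Cauchy–Schwarz. Since $\|B\|_F^2\le2\Delta$, we obtain
$$\mathbb E\,\ell^2(\hat U,B)\le\frac{Cm\Delta}{n\gamma^2},\qquad \mathbb E\langle\Xi,\hat U\rangle^2\le\frac{Cm}n\le\frac{8Cm\Delta}{n\gamma^2}.$$
The last step uses $\gamma^2\le4\|M\|^2\le8\Delta$, which follows from (5) with $H\perp B$.

It remains to estimate the scale. Write $\|A\|_\Sigma=\|\Sigma^{1/2}A\|_F$ and $\tilde B=\langle\hat M,\hat U\rangle\hat U/\|\hat U\|_\Sigma^2$. With $M$ in place of $\hat M$, this is the $\Sigma$-orthogonal projection of $B$ onto $\mathbb R\hat U$. Thus
$$\|\tilde B-B\|_\Sigma\le\sqrt2\,\big(\ell(\hat U,B)+|\langle\Xi,\hat U\rangle|\big).$$

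We have $\hat B=\tilde B/\tau$, where $\tau=\langle S\hat U,\hat U\rangle/\|\hat U\|_\Sigma^2$. Given $\hat M$, the variable $\tau$ is distributed as $\sum_i\omega_i\chi^2_{\nu,i}/\nu$ with independent summands. Here $\nu=N-K\ge N/2$, and the $\omega_i$ are the eigenvalues of $\hat U'\Sigma\hat U$ normalised to sum to one.

Conditionally on $\hat M$, we have $\mathbb E(\tau-1)^4\le C(\sum_i\omega_i^2/\nu)^2$. Also $\mathbb E\tau^{-4}\le C$, by Jensen's inequality and $\nu\ge9$. By Cauchy–Schwarz, $\mathbb E(\tau^{-1}-1)^2\le C\max_i\omega_i/\nu$. Therefore
$$\mathbb E\big[\|\hat B-\tilde B\|_\Sigma^2\,\big|\,\hat M\big]\le\frac{C\|\Sigma^{1/2}\tilde B\|^2}{\nu}\le\frac{2C\big(\|G\|+\|\tilde B-B\|_\Sigma^2\big)}{\nu}.$$
Taking expectations finishes the proof. ∎

**Proof of Theorem 5.** Put $M_0=\Sigma_0B_0$.

(a) By the proof of Proposition 2, at almost every base point $L_{M_0}$ has a one-dimensional kernel on $V_P$ and is injective on $V_Q$ for every other $s$-pattern $Q$. So its second smallest singular value on $V_P$ is positive, as is its smallest singular value on each $V_Q$. These values stay above some $\gamma_0>0$ on a small neighbourhood $\Theta$.

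Since $B$ always lies in the kernel, (5) holds on $\Theta_t$ with $\gamma=\gamma_0t$. Proposition 4(a) gives $\ell(\hat U,B)\le C\|\Xi\|_F$, which proves the first bound.

We may assume that $|B_{jk}|\ge ct$ on $\Theta_t$ for all $(j,k)\in P$. If $\operatorname{supp}\hat U\neq P$, then $\hat U$ vanishes at some position of $P$, so $\ell(\hat U,B)\ge ct$. Markov's inequality gives the second bound.

(b) By Proposition 2(b), there is a nonzero $H\in V_P$ with $H\perp B_0$ and $L_{M_0}(H)=0$. By Lemma 1, $H=EM_0$ for a symmetric $E$. Consider the parameters
$$(\Sigma_0,\ tB_0)\qquad\text{and}\qquad\big((\Sigma_0^{-1}+\epsilon E)^{-1},\ t(B_0+\epsilon H)\big),\tag{11}$$
with the same $\mu_1$. They have identical class means. For small $\epsilon$, the Kullback–Leibler divergence between the two samples is therefore at most $CN\epsilon^2$, whatever $t$ is.

Take $\epsilon=c_1/\sqrt n$ with $c_1$ small. Both parameters then lie in $\Theta_t$, and Pinsker's inequality bounds the total variation distance by $1/4$. So every test between them errs with probability at least $3/8$ under one of the two.

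The sine is a metric on lines, and $\sin(B_0,B_0+\epsilon H)\ge c_2\epsilon$. Hence, under one of the two parameters, any estimator has $\ell\ge c_2\epsilon t\|B_0\|_F/2$ with probability at least $3/8$. ∎

**Proof of Theorem 6.** Again put $M_0=\Sigma_0B_0$.

(a) Apply Proposition 3 with $2s$ in place of $s$. For almost every $\Sigma_0$, the kernel of $L_{M_0}$ has dimension at most one on $V_Q$ for every $2s$-pattern $Q$. The second smallest singular values are thus bounded below on a neighbourhood $\Theta$. Any $B,H\in\mathcal A_s$ lie in a common $V_Q$, and $L_M(B)=0$. So (5) holds on $\Theta_t$ with $\gamma=\gamma_0t$.

Put $U=B/\|B\|_F$. For a suitable sign, Proposition 4(a) gives $\|\hat U-U\|_F\le C_2\|\Xi\|_F/t$. After shrinking $\Theta$, both $\|M\|_F$ and $\|B\|_F$ lie in $[c_1t,C_1t]$. In particular $C_1t\ge C\zeta$.

Suppose that $\|\Xi\|_F\le\zeta/(2C_1C_2)$ and that $C$ is large. Then $\|\hat M\|_F\in[c_1t/2,\,2C_1t]$, and so $\|\hat M\|_F\,|\hat U-U|_\infty\le\zeta$. The nonzero entries of $\|\hat M\|_FU$ have absolute value at least $c_1C\zeta/(2C_1)>2\zeta$. Thresholding at $\zeta$ therefore recovers the support. Markov's inequality for $\|\Xi\|_F^2$ gives the stated probability.

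(b) Let row $j$ of $B_0$ vanish, and let $x$ be row $j$ of $M_0$. Take $v=x$ if $x\neq0$, and any $v\ne0$ otherwise. Then $H=e_jv'$ satisfies $L_{M_0}(H)=x\wedge v=0$. Also $B_0+\epsilon H\in\mathcal A_s$, because $m\le s$.

Use this $H$ in (11). The two parameters have different supports, and both have $b_{\min}\ge ct/\sqrt n$. As before, every test between them errs with probability at least $3/8$ under one of the two. ∎

**Proof of Theorem 7.** The data are $n$ independent replicates of a Gaussian vector that contains one observation from each class. This model is smooth in $(\mu_1,\Sigma,B)$. In the direction $(\Sigma^{1/2}a,\ \Sigma^{1/2}E\Sigma^{1/2},\ H)$, with $E$ symmetric, its Fisher information is
$$\frac K2\|E\|_F^2+\|a\|^2+\sum_{k=1}^m\|a-z_k\|^2,\qquad[z_1,\dots,z_m]=E\Sigma^{1/2}B+\Sigma^{1/2}H.$$
This form is positive definite. The efficient information is its minimum over $a$ and $E$. Minimising over $a$ leaves
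$$\frac K2\|E\|_F^2+\big\|(E\Sigma^{1/2}B+\Sigma^{1/2}H)\Pi\big\|_F^2.\tag{12}$$

In the bases $(u_i)$ and $(v_j)$, the minimisation over $E$ separates. A pair $i<j$ contributes
$$\min_e\big[Ke^2+(e\sigma_j+\eta_{ij})^2+(e\sigma_i+\eta_{ji})^2\big]=\frac{K(\eta_{ij}^2+\eta_{ji}^2)+(\sigma_i\eta_{ij}-\sigma_j\eta_{ji})^2}{K+\sigma_i^2+\sigma_j^2}.$$
A diagonal entry contributes $K\eta_{ii}^2/(K+2\sigma_i^2)$. The total is (6).

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to models that are differentiable in quadratic mean and have nonsingular information. It bounds the limiting local minimax quadratic risk, scaled by $n$, from below by the trace of the inverse efficient information. This gives the first inequality.

Taking $E=0$ in (12) gives $\mathcal I(H)\le\|\Sigma^{1/2}H\|_F^2$. Hence $\operatorname{tr}\mathcal I^{-1}\ge\sum_k\operatorname{tr}(\Sigma_{T_kT_k}^{-1})$. Next take $H=B$, and let $-E$ be the orthogonal projection onto the range of $\Sigma^{1/2}B$. This gives $\mathcal I(B)\le Km/2$, so $\operatorname{tr}\mathcal I^{-1}\ge2\|B\|_F^2/(Km)$.

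Finally, on $T_k$,
$$\bar\beta_k-\beta_k=S_{T_kT_k}^{-1}\big(\hat\delta_k-S\beta_k\big)^{T_k}.$$
The vector $\hat\delta_k-S\beta_k$ is centred, with covariance $2\Sigma/n+(\Delta_k\Sigma+\delta_k\delta_k')/(N-K)$. The central limit theorem and Slutsky's lemma give the formula for the oracle. ∎

**Proof of Theorem 8.** We first show that (5) holds on $V_P$ with
$$\gamma=t\rho\sqrt m/4.\tag{13}$$
Only the rows in $T$ matter, and by homogeneity we may take $t=1$. Then $B=I+R$ and $M=(I+E)B$, where $E=\Sigma_{TT}-I$. The absolute row and column sums of $R$ are at most $1/64$, so $\|R\|\le1/64$ and $\|M-I\|\le3/64$.

Let $H\in V_P$. After subtracting a multiple of $B$, its diagonal $d$ sums to zero. Put $D=\operatorname{diag}(d)$ and $H_0=H-DB$. Then $H_0$ is supported in the support of $R$, and
$$L_M(H)=B'FB+L_M(H_0),\qquad F=ED-DE,\qquad F_{kl}=E_{kl}(d_l-d_k).$$
Put $Y=H_0-H_0'$ and $z=\|F+Y\|_F$. Since $R_{kl}R_{lk}=0$, we have $\|Y\|_F=\sqrt2\|H_0\|_F$.

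The matrix $Y$ vanishes outside $\Gamma=\{(k,l):R_{kl}\ne0\text{ or }R_{lk}\ne0\}$. Each index has at most $2s$ partners in $\Gamma$, so
$$\sum_{(k,l)\in\Gamma}(d_k-d_l)^2\le8s\|d\|^2\le m\|d\|^2,\qquad\text{while}\qquad \sum_{k,l}(d_k-d_l)^2=2m\|d\|^2.$$
The entries outside $\Gamma$ thus give $z^2\ge\rho^2m\|d\|^2$, while $\|F\|_F^2\le8\rho^2m\|d\|^2$. It follows that $\|F\|_F\le3z$, then $\|Y\|_F\le4z$, and then $\|H_0\|_F\le3z$. Consequently
$$\|L_M(H)\|_F\ge z-\tfrac3{64}\|F\|_F-\tfrac6{64}\|H_0\|_F\ge z/2.$$
Since $\rho\sqrt{m-1}\le\|E\|\le1/64$, we also have
$$\|H\|_F\le3z+\tfrac{65}{64}\|d\|\le\frac{2z}{\rho\sqrt m}.$$
These two bounds prove (13).

Return to general $t$. Up to absolute constants, $\Delta\asymp mt^2$, $\|G\|\asymp\Delta/m$ and $\gamma^2\asymp\rho^2\Delta$. Also $N-K\ge K>9$. If $n\rho^2\Delta\ge Csm\log p$, Proposition 4(b) gives
$$\mathbb E\,\ell^2(\hat U,B)\le\frac{Cm}{n\rho^2},\qquad\mathbb E\|\hat B-B\|_F^2\le C\Big(\frac m{n\rho^2}+\frac\Delta{mN}\Big).$$
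This proves (b).

For (a), it remains to check that screening finds $P$ on $\mathcal E$. The columns of $B$ have $\ell_1$ norm at most $65t/64$. On $\mathcal E$ we therefore have
$$|\hat M-B|_\infty\le|(\Sigma-I)B|_\infty+|\Xi|_\infty\le3\rho t+\rho t\le\frac{t}{512s}.$$
This is less than half the smallest absolute value of a nonzero entry of $B$. So the $s$ largest entries of $\hat\delta_k$ in absolute value are those in $T_k$. The screened estimator thus solves (3) with $\mathcal A=V_P$ on $\mathcal E$, and Proposition 4(b) applies to it. ∎
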